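Claude

*Autonomous unpublished manuscript*

Research Article

# A Tightness Condition Independent of the Number of Users for the Semidefinite Relaxation of Robust Beamforming with Spherical Channel Errors

This paper studies the semidefinite programming (SDP) relaxation of worst-case robust beamforming in a downlink with $M$ antennas and $K$ users. Total power is minimized under signal-to-interference-plus-noise ratio (SINR) constraints, and each channel error lies in a ball. Let $\gamma_k$ and $\epsilon_k$ be the target and error radius of user $k$, and let $d_k$ be the distance from its channel estimate to the span of the other estimates. The main result is that the relaxation is feasible and has only rank-one optimal solutions whenever $d_k\ge(2+\gamma_k)\epsilon_k$ for all $k$. The best earlier condition of this kind requires $d_k/\epsilon_k$ of order $\sqrt{K(1+\gamma_k)}$. The constant 2 can be lowered to any number above 1, provided that all ratios $d_k/\epsilon_k$ also exceed a bound depending only on that number. Counterexamples with many users and unequal targets show that it cannot be lowered below 1. A second result concerns independent Rayleigh estimates with a common target $\gamma$ and $K/M\to\beta$, where $0<\beta<1+1/\gamma$. If the common relative error radius is below a positive constant depending only on $\beta$ and $\gamma$, the relaxation is tight with probability tending to one, even with more users than antennas.

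## 1. Introduction

Transmit beamforming allows a base station with several antennas to serve many receivers at once. A basic design problem is to meet a prescribed SINR at every receiver with the least power. With exact channel state information (CSI), this problem is solved by its SDP relaxation [1].

In practice the base station knows only channel estimates $\tilde h_k$. The worst-case robust design requires each SINR target to be met throughout a ball of radius $\epsilon_k$ around $\tilde h_k$. Its SDP relaxation, denoted by (SDR), was introduced in [2]. A rank-one solution of (SDR) gives globally optimal beamformers, and experiments almost always produce such solutions [2, 6]. Exceptions have been found numerically [3, 6], so the question is when the relaxation is tight.

The known sufficient conditions are of two kinds. Those of the first kind assume uniqueness at an optimum. In [3, Theorem 8], Wang and Shi prove tightness when (SDR) is strictly feasible and each user has a unique worst-case error at the optimal solution. They leave conditions that are easier to use as a research direction. In [4], Chang, Ma, and Chi assume uniqueness in an associated max-min problem.

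Conditions of the second kind bound the errors. In [5], Song et al. prove tightness when $\epsilon_k^2<\gamma_k\sigma_k^2/v^*$ for all $k$, where $\sigma_k^2$ is the noise variance and $v^*$ is the optimal value. To our knowledge, the strongest general condition expressed in the data alone is that of Ma, Pan, So, and Chang [6, Theorem 1]: a feasible (SDR) is tight if

$$\frac{d_k^2}{\epsilon_k^2}>1+K+\Big(K-\frac1K\Big)\gamma_k,\qquad k=1,\dots,K, \tag{1}$$

where $d_k$ is the distance from $\tilde h_k$ to the span of the other estimates. Since $v^*\ge\sum_k\gamma_k\sigma_k^2/\|\tilde h_k\|^2$ and $d_k\le\|\tilde h_k\|$, both conditions force $\sum_k\epsilon_k^2/\|\tilde h_k\|^2<1$. A common relative error must therefore vanish as $K$ grows. Condition (1) also requires $K\le M$.

This paper removes the dependence on $K$. Theorem 7 shows that

$$d_k/\epsilon_k\ge 2+\gamma_k,\qquad k=1,\dots,K, \tag{2}$$

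implies both feasibility and tightness, with no assumption on the optimal solution. Condition (2) covers every instance satisfying (1) when all $\gamma_k\le K-4$. For larger targets (1) can be less restrictive, and the two conditions complement each other. Theorem 10 shows that tightness can fail when a single user has $d_k/\epsilon_k<1+\gamma_k$. Thus (2) is within an additive 1 of the best possible threshold valid for all $K$. Theorem 9 proves tightness with high probability at a small constant relative error for large Rayleigh systems with a common target. It applies at every load strictly below the feasibility limit for perfect CSI.

Section 2 states the model, and Section 3 develops properties of the optimal solutions of (SDR). The tightness theorems are proved in Section 4. Section 5 contains the counterexamples, and Section 6 concludes.

*Notations.* We write $A^H$ for the conjugate transpose and $A\succeq0$ for a positive semidefinite Hermitian matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The $k$th coordinate vector is $e_k$, and $t_+=\max\{t,0\}$.

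## 2. Signal Model and Problem Formulation

*2.1. Signal Model.* A base station with $M$ antennas sends independent unit-variance symbols to $K$ single-antenna users through beamformers $g_1,\dots,g_K\in\mathbb C^M$. If user $k$ has channel $h$ and noise variance $\sigma_k^2>0$, then

$$\mathrm{SINR}_k(h)=\frac{|h^Hg_k|^2}{\sum_{j\ne k}|h^Hg_j|^2+\sigma_k^2}.$$

This channel is only known to belong to $U_k=\{h:\|h-\tilde h_k\|\le\epsilon_k\}$, where $\epsilon_k>0$.

*2.2. Robust Transmit Beamforming Problem.* For targets $\gamma_k>0$, the robust problem is

$$\min\ \sum_k\|g_k\|^2\quad\text{s.t.}\quad \mathrm{SINR}_k(h)\ge\gamma_k\quad\forall h\in U_k,\ \forall k. \tag{RP}$$

Replace $g_kg_k^H$ by a matrix $G_k\succeq0$, and put

$$\rho_k=\frac{\gamma_k}{1+\gamma_k},\qquad S=\sum_jG_j,\qquad X_k=\frac{G_k}{\gamma_k}-\sum_{j\ne k}G_j=\frac{G_k}{\rho_k}-S. \tag{3}$$

This gives the convex relaxation

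$$\min\ \operatorname{Tr}S\quad\text{s.t.}\quad G_k\succeq0,\quad h^HX_kh\ge\sigma_k^2\quad\forall h\in U_k,\ \forall k. \tag{RPR}$$

We measure the accuracy of the estimates by

$$r_k=d_k/\epsilon_k,\qquad d_k=\operatorname{dist}\big(\tilde h_k,\operatorname{span}\{\tilde h_j:j\ne k\}\big).$$

## 3. SDP Relaxation and Its Optimal Solutions

We first recall the SDP formulation and its optimality conditions, which are used in [3–5]. We then derive bounds on the dual variables.

**Lemma 1** (S-procedure [7]). *Let $A$ be Hermitian, $b$ a vector, $c$ real, and $\epsilon>0$. Then $\delta^HA\delta+2\operatorname{Re}(b^H\delta)+c\ge0$ for all $\|\delta\|\le\epsilon$ if and only if, for some $\alpha\ge0$,*

$$\begin{bmatrix}A+\alpha I&b\\ b^H&c-\alpha\epsilon^2\end{bmatrix}\succeq0.$$

Hence (RPR) is equivalent to

$$\begin{aligned}\min\ &\operatorname{Tr}S\\ \text{s.t. }&P_k=\begin{bmatrix}X_k+\alpha_kI&X_k\tilde h_k\\ \tilde h_k^HX_k&\tilde h_k^HX_k\tilde h_k-\sigma_k^2-\alpha_k\epsilon_k^2\end{bmatrix}\succeq0,\\ &G_k\succeq0,\quad\alpha_k\ge0,\qquad k=1,\dots,K.\end{aligned}\tag{SDR}$$

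The constraint $P_k\succeq0$ says exactly that

$$\Phi_k(h):=h^HX_kh-\sigma_k^2+\alpha_k\big(\|h-\tilde h_k\|^2-\epsilon_k^2\big)\ge0\qquad\forall h\in\mathbb C^M. \tag{4}$$

Introduce dual matrices $V_k$ and associated matrices $R_k$, $Z_k$ by

$$V_k=\begin{bmatrix}Y_k&y_k\\ y_k^H&\lambda_k\end{bmatrix},\qquad R_k=[\,I\ \ \tilde h_k\,]V_k[\,I\ \ \tilde h_k\,]^H,\qquad Z_k=I+\sum_{j\ne k}R_j-\frac{R_k}{\gamma_k}.$$

The dual problem is

$$\max\ \sum_k\lambda_k\sigma_k^2\quad\text{s.t.}\quad V_k\succeq0,\quad Z_k\succeq0,\quad\operatorname{Tr}Y_k\le\lambda_k\epsilon_k^2\quad\forall k. \tag{D-SDR}$$

**Proposition 2.** *If (SDR) is feasible, then (SDR) and (D-SDR) attain the same optimal value. A feasible primal-dual pair is optimal if and only if, for all $k$,*

$$P_kV_k=0,\qquad Z_kG_k=0,\qquad\alpha_k(\lambda_k\epsilon_k^2-\operatorname{Tr}Y_k)=0. \tag{5}$$

*Proof.* The sublevel sets of (RPR) are compact, so the primal minimum is attained. Doubling a feasible point changes $P_k$ into $2P_k+\operatorname{diag}(0,\sigma_k^2)$. A small increase of $\alpha_k$ then makes this matrix positive definite. It stays so when a sufficiently small multiple of $I$ is added to every $G_j$. Slater's condition therefore holds, and conic duality [7] gives the claims. □

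In Lemmas 3–5, we assume feasibility and fix an arbitrary optimal pair. Each $G_k$ is nonzero because $\sigma_k^2>0$, and $\Phi_k(0)\ge0$ gives $\alpha_k>0$. Also $\lambda_k>0$, since otherwise $V_k=0$, $Z_k\succ0$, and $G_k=0$. We can thus define

$$\delta_k=y_k/\lambda_k,\qquad\hat h_k=\tilde h_k+\delta_k,\qquad\Xi_k=Y_k-\lambda_k\delta_k\delta_k^H,\qquad\ell_k=\lambda_k\epsilon_k^2.$$

The Schur complement $\Xi_k$ is positive semidefinite, and

$$R_k=\lambda_k\hat h_k\hat h_k^H+\Xi_k,\qquad\operatorname{Tr}Y_k=\ell_k,\qquad\operatorname{Tr}\Xi_k=\lambda_k(\epsilon_k^2-\|\delta_k\|^2). \tag{6}$$

In particular, $\|\delta_k\|\le\epsilon_k$. Part (iii) of the next lemma is essentially the criterion of [5], in the form given in [6, Fact 3].

**Lemma 3.** *The following hold for every $k$.*

*(i) $X_k\hat h_k=-\alpha_k\delta_k$ and $X_k\Xi_k=-\alpha_k\Xi_k$.*

*(ii) If $\Xi_k\ne0$, then $\alpha_k\le\|S\|$.*

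*(iii) If $\operatorname{rank}G_k\ge2$, then $\operatorname{Tr}\Xi_k\ge\gamma_k$.*

*Proof.* Write $V_k=\lambda_kzz^H+\operatorname{diag}(\Xi_k,0)$, where $z=[\delta_k^H\ 1]^H$. Both summands are positive semidefinite, so $\operatorname{Tr}(P_kV_k)=0$ implies that $P_k$ annihilates each of them. The first block row gives (i).

If $\Xi_k\ne0$, then $-\alpha_k$ is an eigenvalue of $X_k$. Since $X_k\succeq-S$, this proves (ii).

If $\operatorname{rank}G_k\ge2$, the range of $G_k$ contains a unit vector $v$ orthogonal to $\hat h_k$. By (5) and (6), $0=v^HZ_kv\ge1-v^H\Xi_kv/\gamma_k$, which proves (iii). □

It is therefore enough to control $\ell_k$ for the users with $\alpha_k\le\|S\|$. The next two relations allow this without a loss depending on $K$. The second says that the total weighted shortfall of the $\alpha_j$ below $\|S\|$ is bounded, however many users there are.

**Lemma 4.** *Let $\theta_j=(1-\alpha_j/\|S\|)_+$. Then*

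$$S+\sum_j\alpha_jR_j=\sum_j\alpha_j\lambda_j\hat h_j\tilde h_j^H, \tag{7}$$

$$\sum_j\rho_j\theta_j\le1. \tag{8}$$

*Proof.* Summing $Z_kG_k=0$ over $k$ and collecting the terms containing $R_j$ gives $S=\sum_jR_jX_j$. By (6) and Lemma 3(i),

$$R_jX_j=-\alpha_j(\lambda_j\hat h_j\delta_j^H+\Xi_j)=-\alpha_jR_j+\alpha_j\lambda_j\hat h_j\tilde h_j^H.$$

This proves (7).

Let $\xi$ be a unit eigenvector of $S$ with eigenvalue $\|S\|$. From $X_j+\alpha_jI\succeq0$ and (3), we have $\rho_j(\|S\|-\alpha_j)\le\xi^HG_j\xi$. The right side is nonnegative, so $\rho_j\theta_j\le\xi^HG_j\xi/\|S\|$. These upper bounds sum to one. □

As in [6], we now bound the dual variables using zero-forcing directions. The new step is to estimate the leakage to the other users through (7) and (8).

**Lemma 5.** *Suppose that $r_k>1+\gamma_k$ for all $k$, and put*

$$c=\max_k\frac{1+\gamma_k}{(r_k-1)(r_k-1-\gamma_k)}. \tag{9}$$

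*(i) We have $1+\sum_k\ell_k\le(1+c)^K$.*

*(ii) If $\operatorname{rank}G_k\ge2$, then for some $x\in[0,1)$,*

$$(r_k-x)\big(r_k-(1+\gamma_k)x\big)\le e^c(1-x^2). \tag{10}$$

*Proof.* Label the users so that $\alpha_1\le\dots\le\alpha_K$, and fix $k$. There is a unit vector $w$ with $\tilde h_k^Hw=d_k$ and $\tilde h_j^Hw=0$ for $j\ne k$. Put

$$u_j=w^HR_jw,\qquad x_k=-w^H\delta_k/\epsilon_k.$$

Then $w^H\hat h_k=\epsilon_k(r_k-x_k)$ and $|x_k|\le\|\delta_k\|/\epsilon_k\le1$. Multiplying (7) by $w^H$ on the left and $w$ on the right gives

$$w^HSw+\sum_j\alpha_ju_j=\alpha_k\ell_kr_k(r_k-x_k).$$

In particular, $x_k$ is real. By (6), $u_k\ge\ell_k(r_k-x_k)^2$, and hence

$$\sum_{j\ne k}\frac{\alpha_j}{\alpha_k}u_j\le\ell_kx_k(r_k-x_k). \tag{11}$$

The left side is nonnegative and $r_k>1$, so $x_k\in[0,1]$.

For $j\ne k$, orthogonality gives $u_j=w^HY_jw\le\ell_j$. Define

$$F_k=1+\sum_{j<k}\Big(1-\frac{\alpha_j}{\alpha_k}\Big)\ell_j.$$

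Using $w^HZ_kw\ge0$, the inequality $1\le\alpha_j/\alpha_k+(1-\alpha_j/\alpha_k)_+$, and (11), we obtain

$$\frac{\ell_k(r_k-x_k)^2}{\gamma_k}\le1+\sum_{j\ne k}u_j\le F_k+\ell_kx_k(r_k-x_k).$$

Rearranging gives

$$\ell_k(r_k-x_k)\big(r_k-(1+\gamma_k)x_k\big)\le\gamma_kF_k. \tag{12}$$

Both factors in parentheses are positive and decreasing in $x_k$ on $[0,1]$. Therefore

$$\ell_k\le c\rho_kF_k. \tag{13}$$

In particular $\ell_k\le c(1+\sum_{j<k}\ell_j)$, and (i) follows by induction.

For (ii), let $T_k=1+\sum_{j<k}\theta_j\ell_j$. If $\alpha_k\le\|S\|$, then $1-\alpha_j/\alpha_k\le\theta_j$ for all $j<k$, so $F_k\le T_k$. In this case (13) gives

$$T_{k+1}=T_k+\theta_k\ell_k\le(1+c\rho_k\theta_k)T_k.$$

If $\alpha_k>\|S\|$, the same inequality holds because $\theta_k=0$. Since $T_1=1$, (8) implies $T_k\le e^c$ for all $k$. Thus

$$F_k\le e^c\quad\text{whenever }\alpha_k\le\|S\|. \tag{14}$$

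Now suppose that $\operatorname{rank}G_k\ge2$. Lemma 3 and (6) give $\alpha_k\le\|S\|$ and

$$0<\gamma_k\le\operatorname{Tr}\Xi_k\le\ell_k(1-x_k^2).$$

Hence $x_k<1$. Inserting this bound on $\gamma_k$ and (14) into the right side of (12) yields (10). □

Part (i) also makes a feasibility assumption unnecessary.

**Proposition 6.** *If $r_k>1+\gamma_k$ for all $k$, then (SDR) is feasible.*

*Proof.* Consider (RPR) with targets $t\gamma_k$, where $0<t\le1$. Each $U_k$ is bounded away from the origin, so $G_1=\dots=G_K=I$ is feasible for small $t$. Let $t^*$ be the supremum of the feasible values of $t$.

The constant (9) does not increase when the targets decrease. By Lemma 5(i), the optimal value $\sum_k\ell_k\sigma_k^2/\epsilon_k^2$ is therefore bounded uniformly over feasible $t$. Optimal solutions along a feasible sequence $t\to t^*$ have a limit point, and this point is feasible at $t^*$.

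Doubling that point leaves a slack of at least $\sigma_k^2$ on each compact set $U_k$. If $t^*<1$, the doubled point would be feasible for a slightly larger $t$. Hence $t^*=1$. □

## 4. Tightness of SDR

*4.1. Deterministic Channel Estimates.* The following conditions involve only the estimates, the radii, and the targets.

*Condition I.* For every $k$, $r_k\ge2+\gamma_k$.

*Condition II.* There is $\tau\in(0,1]$ such that, for every $k$,

$$r_k\ge\max\big\{1+\tau+\gamma_k,\ 1+3e^{1/(2\tau)}\big\}.$$

**Theorem 7.** *Assume Condition I or Condition II. Then, for all positive noise variances, (SDR) is feasible and every optimal solution satisfies $\operatorname{rank}G_k=1$ for all $k$. The factors in $G_k=g_kg_k^H$ form a globally optimal solution of (RP).*

*Proof.* Feasibility follows from Proposition 6. Suppose that an optimal solution has $\operatorname{rank}G_k\ge2$, and take $x\in[0,1)$ satisfying (10).

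Under Condition I we have $c\le1$, and each factor on the left of (10) is at least $2-x$. Since

$$(2-x)^2=3(1-x^2)+(2x-1)^2,$$

inequality (10) gives $3\le e$, which is false.

Under Condition II we have $r_j-1\ge1/\tau$ for every $j$. Hence

$$c\le\max_j\frac{r_j}{(r_j-1)\tau}\le1+\frac1\tau.$$

Also $r_k-(1+\gamma_k)x\ge r_k(1-x)$. Dividing (10) by $1-x$ gives $r_k(r_k-1)\le2e^{1+1/\tau}$. But Condition II gives $r_k(r_k-1)>9e^{1/\tau}$, and $9>2e$.

Every optimal $G_k$ is nonzero, so it has rank one. The factors $g_k$ are feasible for (RP) and attain the lower bound given by (SDR). □

To compare Condition I with (1), note that $0<\gamma_k\le K-4$ implies

$$(2+\gamma_k)^2\le4+K\gamma_k\le1+K+(K-1/K)\gamma_k.$$

For example, with $K=64$ and all targets equal to 1, condition (1) requires $r_k>11.35$, whereas Theorem 7 requires $r_k\ge3$. At fixed targets, the ratio of the two thresholds grows like $\sqrt K$. The refinement in [6, Remark 1] assumes $r_k\ge K+1$, so it is also covered in this range of targets.

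*4.2. Rayleigh Channel Estimates.* When $K>M$, some $d_k$ vanishes, and neither (1) nor Theorem 7 applies. Lemma 4 remains valid, and we use it to treat random estimates.

There is a classical limit on the load (see [9]). Let $S^\dagger$ denote the pseudoinverse. At a feasible point, $\tilde h_k^HG_k\tilde h_k>\rho_k\tilde h_k^HS\tilde h_k$ and $G_k\preceq\operatorname{Tr}(S^\dagger G_k)S$. Hence

$$\sum_k\rho_k<\operatorname{Tr}(S^\dagger S)\le M.$$

With a common target $\gamma$, feasibility thus requires $K/M<1+1/\gamma$, even under perfect CSI.

Throughout this subsection, fix $\gamma>0$ and $0<\beta<1+1/\gamma$. Put $\rho=\gamma/(1+\gamma)$, and let $K,M\to\infty$ with $K/M\to\beta$. The next lemma collects standard properties of random vectors.

**Lemma 8.** *Let $H=[\tilde h_1,\dots,\tilde h_K]$ have independent columns, uniform on the unit sphere of $\mathbb C^M$. There are constants $B,\nu,a>0$ and $\gamma'>\gamma$, depending only on $\beta$ and $\gamma$, such that the following hold with probability tending to one.*

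*(a) $\|H\|^2\le B$.*

*(b) For every $k$ and every index set $\mathcal E\not\ni k$ with $|\mathcal E|\le\nu K$, the distance from $\tilde h_k$ to $\operatorname{span}\{\tilde h_j:j\in\mathcal E\}$ is at least $1/\sqrt2$.*

*(c) For every $k$, $q_k:=\tilde h_k^H\big(aI+\sum_{j\ne k}\tilde h_j\tilde h_j^H\big)^{-1}\tilde h_k\ge\gamma'$.*

*Proof.* Write $H=WD$, where $W$ has independent $\mathcal{CN}(0,1/M)$ entries and the diagonal matrix $D$ normalizes its columns. Chi-square concentration and a union bound give $\|D-I\|\to0$ in probability.

We use two known limits in probability [8, 9]. First, $\|W\|\to1+\sqrt\beta$. Second, for fixed $a>0$, $M^{-1}\operatorname{Tr}(aI+WW^H)^{-1}$ tends to the positive root $m$ of

$$am+\frac{\beta m}{1+m}=1.$$

Both limits carry over to $H$, because $\|HH^H-WW^H\|\to0$. The first proves (a).

Since $\beta\rho<1$, we can choose $a$ with $a\gamma+\beta\rho<1$, and then $m>\gamma$. Given the other columns, $q_k$ is a $(2/a)$-Lipschitz function of $\tilde h_k$ whose mean is at least $M^{-1}\operatorname{Tr}(aI+HH^H)^{-1}$. By concentration on the sphere [10], any fixed deviation from this mean has probability exponentially small in $M$. A union bound proves (c) for any fixed $\gamma'\in(\gamma,m)$.

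For (b), fix $k$ and $\mathcal E$ with $1\le n=|\mathcal E|\le(M-1)/4$. The squared norm of the projection of $\tilde h_k$ onto the span has the $\operatorname{Beta}(n,M-n)$ distribution. By Hoeffding's inequality, it exceeds $1/2$ with probability

$$\Pr\{\operatorname{Bin}(M-1,\tfrac12)\le n-1\}\le e^{-(M-1)/8}.$$

There are at most $K(e/\nu)^{\nu K}$ pairs $(k,\mathcal E)$. Choose $\nu\in(0,1)$ with $\beta\nu\ln(e/\nu)<1/8$. Then $\nu K\le(M-1)/4$ for large $M$, and a union bound proves (b). □

**Theorem 9.** *There is $\eta_0=\eta_0(\beta,\gamma)>0$ with the following property. Let the estimates $\tilde h_k\sim\mathcal{CN}(0,p_kI)$ be independent, with arbitrary gains $p_k>0$, and let all targets equal $\gamma$. With probability tending to one, (SDR) is feasible and has only rank-one optimal solutions, simultaneously for all positive noise variances and all radii whose relative sizes $\eta_k=\epsilon_k/\|\tilde h_k\|$ satisfy*

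$$\frac{(\max_k\eta_k)^2}{\min_k\eta_k}\le\eta_0. \tag{15}$$

*In particular, every common relative radius in $(0,\eta_0]$ is allowed.*

*Proof.* Dividing $\tilde h_k$, $\epsilon_k$, and $\sigma_k$ by $\|\tilde h_k\|$ does not change (RPR). We may therefore assume unit estimates and $\epsilon_k=\eta_k$, and work on the event of Lemma 8. Put $\eta=\max_k\eta_k$ and $\underline\eta=\min_k\eta_k$. By (15), $\eta\le\eta_0$. We take $\eta_0\le1/5$ and decrease it below, depending only on $\beta$ and $\gamma$.

First we prove feasibility and bound $\sum_k\lambda_k$. Take the regularized zero-forcing vectors [11]

$$g_k^0=(aI+HH^H)^{-1}\tilde h_k,$$

and define $S^0$ and $X_k^0$ by (3) from $G_k^0=g_k^0(g_k^0)^H$. Since $t/(a+t)^2\le1/(4a)$ for $t\ge0$, we have $\|S^0\|\le1/(4a)$ and $\|X_k^0\|\le1/(4a\rho)$.

The matrix $\Gamma=H^H(aI+HH^H)^{-1}H$ satisfies $0\preceq\Gamma\preceq I$. By the Sherman–Morrison formula,

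$$\Gamma_{kk}=\frac{q_k}{1+q_k}\ge\rho':=\frac{\gamma'}{1+\gamma'}>\rho.$$

Consequently,

$$\tilde h_k^HX_k^0\tilde h_k=\frac{\Gamma_{kk}^2}{\rho}-(\Gamma^2)_{kk}\ge\frac{\Gamma_{kk}(\Gamma_{kk}-\rho)}{\rho}\ge\rho'-\rho.$$

On $U_k$ the quadratic form changes by at most $3\eta\|X_k^0\|$. For small $\eta_0$, it is thus at least $(\rho'-\rho)/2$ throughout $U_k$, and a multiple of $\{G_k^0\}$ is feasible for any noise variances.

For unit noise variances, this gives a feasible point of power at most $\Lambda K$, where $\Lambda=1/(2a(\rho'-\rho))$. The constraints of (D-SDR) do not involve the noise. By weak duality, every dual feasible point therefore satisfies

$$\sum_k\lambda_k\le\Lambda K. \tag{16}$$

Next, suppose that an optimal solution contains a matrix of rank at least two. Among the users with $\alpha_k\le\|S\|$, choose $k$ with the largest $\lambda_k$. By Lemma 3 and (6), such a user exists and

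$$\lambda_k\ge\gamma/\eta^2. \tag{17}$$

Let $L=\Lambda/\nu$ and $\mathcal E=\{j\ne k:\lambda_j>L\}$. By (16), $|\mathcal E|\le\nu K$. Lemma 8(b) provides a unit vector $w$, orthogonal to $\tilde h_j$ for all $j\in\mathcal E$, with $|w^H\tilde h_k|\ge1/\sqrt2$. Put $u_j=w^HR_jw$ and $b_j=\lambda_j|w^H\tilde h_j|^2$. Then

$$\sum_{j\ne k}b_j\le LB,\qquad u_k\ge\frac{\lambda_k}4,\qquad u_j\le2b_j+2\lambda_j\eta^2. \tag{18}$$

The first bound follows from Lemma 8(a), and the second from $|w^H\hat h_k|\ge1/\sqrt2-\eta\ge1/2$. The third holds because $V_j\succeq0$ implies $u_j\le2b_j+2w^HY_jw$.

We also have

$$\alpha_j\le\frac{2\|S\|}{\rho\underline\eta}\qquad\text{for all }j. \tag{19}$$

If $\Xi_j\ne0$, this follows from Lemma 3(ii). Otherwise $\|\delta_j\|=\eta_j$ by (6), and $\alpha_j\eta_j=\|X_j\hat h_j\|\le2\|S\|/\rho$.

Applying (7) to $w$ gives

$$\sum_j\alpha_ju_j\le\sum_j\alpha_j\lambda_j|w^H\hat h_j|\,|w^H\tilde h_j|.$$

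For $j\ne k$, the $j$th term on the right is at most $\alpha_j(u_j+b_j)/2$. The $k$th term is at most $\alpha_k(u_k+2\eta\lambda_k)$, since $|w^H\tilde h_k|\le|w^H\hat h_k|+\eta$ and $\|\hat h_k\|\le2$. Using $\alpha_k\le\|S\|$, (18), and (19), we obtain

$$\sum_{j\ne k}\frac{\alpha_j}{\|S\|}u_j\le4\eta\lambda_k+\frac{2LB}{\rho\underline\eta}. \tag{20}$$

By the choice of $k$, $\lambda_j\le\lambda_k$ whenever $\theta_j>0$. Since $\theta_j\le1$, (8) and (18) give

$$\sum_{j\ne k}\theta_ju_j\le2LB+\frac{2\eta^2\lambda_k}{\rho}. \tag{21}$$

Finally, $\alpha_j/\|S\|+\theta_j\ge1$. Adding (20) and (21) and using $w^HZ_kw\ge0$ yields

$$\frac{\lambda_k}{4\gamma}\le1+\sum_{j\ne k}u_j\le\Big(4\eta+\frac{2\eta^2}\rho\Big)\lambda_k+\frac{C_0}{\underline\eta},\qquad C_0=1+\frac{4LB}\rho.$$

For small $\eta_0$ the coefficient in parentheses is at most $1/(8\gamma)$, so $\lambda_k\le8\gamma C_0/\underline\eta$. Together with (17), this gives $\eta^2/\underline\eta\ge1/(8C_0)$. Choosing $\eta_0<1/(8C_0)$ contradicts (15). □

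The constant $\eta_0$ has not been optimized. For $\beta<1$, Theorem 7 gives an explicit range. Here $d_k^2/\|\tilde h_k\|^2$ has the $\operatorname{Beta}(M-K+1,K-1)$ distribution and tends to $1-\beta$ in probability, uniformly in $k$. The conclusion of Theorem 9 then holds for all radii with $\max_k\eta_k\le\eta$, for any fixed

$$\eta<\frac{\sqrt{1-\beta}}{2+\gamma}.$$

## 5. Counterexamples

This section shows by exact examples that Theorem 7 is close to best possible and that it does not follow from the uniqueness condition of [3].

In the first example, the worst-case errors of many weak users have a component along the beam of user 1, which makes power in that direction expensive. User 1 then benefits from placing some power along the beam of its strongest interferer.

**Theorem 10.** *Let $\gamma>0$, $1<r<1+\gamma$, and $C>0$. For some $K=M$, there is an instance with $\tilde h_k=e_k$ and*

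$$\gamma_1=\gamma,\qquad r_1=r,\qquad r_k\ge C(2+\gamma_k)\quad(k\ge2),$$

*such that (RP) is feasible and every optimal solution of (SDR) has $\operatorname{rank}G_1=2$. The optimal value of (RP) is strictly larger than that of (SDR).*

*Proof.* We construct the data together with an optimal primal-dual pair. Put $\epsilon_1=1/r$, and choose $t_1$ with

$$\max\{\epsilon_1^2,\,1/(1+\gamma)\}<t_1<\epsilon_1.$$

Then $a:=\gamma t_1/(1-t_1)>1$. Choose $b>0$ so small that $p:=1+b/\gamma$ satisfies $p+b<a$. Fix $T>\max\{1,\gamma\epsilon_1^2/(1-\epsilon_1)^2\}$, and put $\bar\gamma=\max\{1,1/\gamma\}$.

All other users have the same radius $\epsilon<1/2$, chosen so small that

$$q:=\frac{a\epsilon}{2-\epsilon}\le1,\qquad\frac{\gamma(1-\epsilon)}\epsilon\ge a,\qquad(1-\epsilon)^2>\bar\gamma T\epsilon^2,\qquad\frac1\epsilon\ge C(2+\bar\gamma). \tag{22}$$

Define

$$\omega=\frac{\epsilon_1^2-t_1^2}{(1-t_1)^2},\qquad\omega'=\frac{3\epsilon^2}{(2-\epsilon)^2}.$$

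Choose an integer $n\ge2$ with $\omega(1+n\omega')>1$, and let $K=M=n+2$. Below, $j$ ranges over $3,\dots,K$. Set

$$\mu_1=\gamma(1+n\omega'),\qquad\mu_2=\omega(1+n\omega')-1,\qquad\mu_j=1,$$

$$\gamma_2=\frac{\mu_2}{1+\omega\mu_1},\qquad\gamma_j=1,\qquad t_2=\epsilon,\qquad t_j=\frac\epsilon2.$$

Since $\omega\mu_1=\gamma(1+\mu_2)$, we have $0<\gamma_2<1/\gamma$. The required bounds on $r_k$ now follow from (22).

For the primal point, write $E_k=e_ke_k^H$ and take

$$G_1=aE_1+bE_2,\qquad G_2=pE_2,\qquad G_j=qE_j.$$

Every $X_k$ is diagonal. Define the multipliers and the noise variances by

$$\alpha_k=(X_k)_{kk}\frac{1-t_k}{t_k},\qquad\sigma_k^2=\alpha_k(t_k-\epsilon_k^2).$$

Then $\alpha_1=1$ and $\alpha_j=a$. Also $(X_2)_{22}=p/\gamma_2-b>\gamma$, so $\alpha_2\ge a$ by (22). All $\sigma_k^2$ are positive because $t_k>\epsilon_k^2$.

The negative diagonal entries are $-1$ and $-q$ for $X_1$, $-a$ and $-q$ for $X_2$, and $-a$, $-(p+b)$, and $-q$ for $X_j$. Hence $X_k+\alpha_kI\succeq0$, and the function $\Phi_k$ in (4) is convex. By the choice of $\alpha_k$ and $\sigma_k^2$, it is stationary with value zero at $(1-t_k)e_k$. Therefore $P_k\succeq0$.

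For the dual point, take $\lambda_k=\mu_k/(1-t_k)^2$, $\delta_k=-t_ke_k$, and

$$\Xi_1=\mu_1\omega E_2,\qquad\Xi_2=0,\qquad\Xi_j=\omega'E_1.$$

Put $y_k=\lambda_k\delta_k$ and $Y_k=\lambda_k\delta_k\delta_k^H+\Xi_k$. Then $V_k\succeq0$ and $\operatorname{Tr}Y_k=\lambda_k\epsilon_k^2$. We have $P_kV_k=0$, because $\Phi_k(e_k+\delta_k)=0$ and $(X_k+\alpha_kI)\Xi_k=0$. Moreover,

$$R_1=\mu_1(E_1+\omega E_2),\qquad R_2=\mu_2E_2,\qquad R_j=E_j+\omega'E_1.$$

The matrices $Z_k$ are diagonal. Substitution gives

$$(Z_1)_{11}=(Z_1)_{22}=(Z_2)_{22}=(Z_j)_{jj}=0,$$

and all their other diagonal entries are positive. Thus $Z_k\succeq0$ and $Z_kG_k=0$, and the pair is optimal by Proposition 2.

Now let $\{G_k',\alpha_k'\}$ be any optimal solution. It satisfies (5) with the same dual point. Hence $G_2'=p'E_2$ for some $p'$, each $G_j'$ is a multiple of $E_j$, and $G_1'$ is supported on $\operatorname{span}\{e_1,e_2\}$. The equation $P_1'V_1=0$ gives

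$$X_1'e_2=-\alpha_1'e_2,\qquad(1-t_1)X_1'e_1=\alpha_1't_1e_1,\qquad\alpha_1'(t_1-\epsilon_1^2)=\sigma_1^2.$$

It follows that $\alpha_1'=1$ and $G_1'=aE_1+b'E_2$, with $p'=1+b'/\gamma$. Similarly, $P_2'V_2=0$ gives $p'/\gamma_2-b'=p/\gamma_2-b$. Therefore

$$(b'-b)\Big(\frac1{\gamma\gamma_2}-1\Big)=0.$$

Since $\gamma\gamma_2<1$, we have $b'=b>0$, and $G_1'$ has rank two.

Finally, take $g_1=\sqrt T\,e_1$ and $g_k=e_k$ for $k\ge2$. The worst-case signal-to-interference ratio is at least $T(1-\epsilon_1)^2/\epsilon_1^2>\gamma$ for user 1. For the other users it is at least $(1-\epsilon)^2/(T\epsilon^2)>\bar\gamma$. A large common multiple of these vectors is therefore feasible for (RP). The minimum of (RP) is attained by compactness. It exceeds that of (SDR), since (SDR) has no rank-one optimal solution. □

Given $\kappa<1$, apply Theorem 10 with $r=\gamma+\kappa$ and with $\gamma$ and $C$ large. This shows that the condition $r_k\ge\max\{\kappa+\gamma_k,R\}$ for all $k$ does not imply tightness for any constant $R$. For every $\kappa>1$, Theorem 7 shows that it does imply tightness for a suitable $R$. In this sense the critical additive constant is exactly 1.

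**Example 11.** Let $K=M=2$, $\tilde h_k=e_k$, $\gamma_k=1$, $\epsilon_k=1/3$, $\sigma_1^2=1$, and $\sigma_2^2=12$. Condition I holds, but the uniqueness assumption of [3] fails at every optimum.

To see this, average an optimal solution over conjugations by diagonal unitary matrices. The average is optimal and diagonal, and it has rank one by Theorem 7. The original solution has the same diagonal entries, so it has the form $G_k=p_ke_ke_k^H$.

The worst-case errors of user 1 are then invariant under phase rotations of the second coordinate. A unique worst-case error would be a multiple of $e_1$, and equality in its SINR constraint would give $p_1\le9/4$. However, $p_2\ge12$, and the channel $e_1+e_2/3\in U_1$ forces $p_1\ge1+p_2/9\ge7/3$, a contradiction.

## 6. Conclusion

For spherical channel errors, the condition $d_k\ge(2+\gamma_k)\epsilon_k$ for all $k$ guarantees that the robust beamforming problem is feasible and is solved exactly by its SDP relaxation. It can be checked from the data and involves neither the number of users nor the noise levels. The counterexamples show that no threshold of this kind can lie below $1+\gamma_k$. For large Rayleigh systems with a common target, a small constant relative error is tolerated with high probability at every load strictly below the feasibility limit.

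Two questions remain open. One is the exact deterministic threshold between $1+\gamma_k$ and $2+\gamma_k$, which Condition II determines only asymptotically for large targets. The other is the largest admissible constant in Theorem 9.

## References

[1] M. Bengtsson and B. Ottersten, "Optimal and suboptimal transmit beamforming," in *Handbook of Antennas in Wireless Communications*, L. C. Godara, Ed., chapter 18, CRC Press, 2001.

[2] G. Zheng, K.-K. Wong, and T.-S. Ng, "Robust linear MIMO in the downlink: a worst-case optimization with ellipsoidal uncertainty regions," *EURASIP Journal on Advances in Signal Processing*, vol. 2008, Article ID 609028, 2008.

[3] Y. Wang and R. Shi, "Tightness of semidefinite programming relaxation to robust transmit beamforming with SINR constraints," *Mathematical Problems in Engineering*, vol. 2013, 2013.

[4] T.-H. Chang, W.-K. Ma, and C.-Y. Chi, "Worst-case robust multiuser transmit beamforming using semidefinite relaxation: duality and implications," in *Proceedings of the 45th Asilomar Conference on Signals, Systems and Computers*, 2011, arXiv:1204.0166.

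[5] E. Song, Q. Shi, M. Sanjabi, R. Sun, and Z.-Q. Luo, "Robust SINR-constrained MISO downlink beamforming: when is semidefinite programming relaxation tight?" *EURASIP Journal on Wireless Communications and Networking*, vol. 2012, article 243, 2012.

[6] W.-K. Ma, J. Pan, A. M.-C. So, and T.-H. Chang, "Unraveling the rank-one solution mystery of robust MISO downlink transmit optimization: a verifiable sufficient condition via a new duality result," *IEEE Transactions on Signal Processing*, vol. 65, no. 7, pp. 1909–1924, 2017, arXiv:1602.01569.

[7] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[8] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd edition, Springer, 2010.

[9] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: effective interference, effective bandwidth and user capacity," *IEEE Transactions on Information Theory*, vol. 45, no. 2, pp. 641–657, 1999.

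[10] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[11] C. B. Peel, B. M. Hochwald, and A. L. Swindlehurst, "A vector-perturbation technique for near-capacity multiantenna multiuser communication, part I: channel inversion and regularization," *IEEE Transactions on Communications*, vol. 53, no. 1, pp. 195–202, 2005.
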